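# Straight Flows Barely Stretch: A Caffarelli Theorem for Every Log-Concave Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Flow Matching (OFM) generates a sample with one evaluation of a learned Brenier map $T^*$. Guarantees for such generators usually assume that $T^*$ is Lipschitz. Caffarelli's theorem gives this for strongly log-concave targets, while the known bounds for general log-concave targets grow as a power of the dimension $D$. We prove that, for a Gaussian source and **any** log-concave target with Poincaré constant $C_P$, the eigenvalues of $\nabla T^*$ are sub-Gaussian at scale $\sqrt{C_P}$, with dimension-free constants. Consequently,
$$c\sqrt{C_P}\le \mathbb E\|\nabla T^*\|_{op}\le C\sqrt{C_P\log 2D},$$
and both orders are attained. For isotropic targets the upper bound is $O(\log D)$. We also show that $T^*$ is $O(\sqrt{C_P}\log(2D/\delta))$-Lipschitz outside a set of probability $\delta$. Finally, OFM over $L$-smooth convex potentials recovers $T^*$ with relative squared error at most $8e^{-cL/\sqrt{C_P}}$, for every initial plan and in every dimension.

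## 1 Introduction

Flow Matching (FM) [1] turns noise into data by integrating an ordinary differential equation. Integration is cheap when the trajectories are straight, which motivated Rectified Flow [2] and minibatch Optimal Transport (OT) couplings [3]. Kornilov, Mokrov, Gasnikov and Korotin [4] showed that one minimization is enough. Over the straight fields generated by convex potentials, the FM loss is minimized by the Brenier potential, whichever plan supplies the training pairs.

Their theorem concerns the exact minimizer. For an approximate one, a small loss is **not enough**: in high dimension, a convex potential can have vanishing excess loss per coordinate and still send most of the noise to one point (§4.3). Bounding the Hessian of the potential prevents this. Such a bound is harmless only if the true OT map does not stretch space too much.

How much it stretches is an old question. Caffarelli's contraction theorem [5] gives a dimension-free answer when the target is **strongly** log-concave. It says nothing about uniform distributions on convex bodies or about exponential tails. Kolesnikov [6] raised the problem of estimating $\mathbb E\|\nabla T^*\|_{op}$ in this generality, in connection with the Kannan–Lovász–Simonovits (KLS) problem; see also [7, 8]. Mikulincer and Shenfeld [9] obtained polylogarithmic bounds for a different transport map, defined on Wiener space. For the Brenier map itself, all bounds that we know are polynomial in $D$.

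**Contributions.** For every log-concave target, we prove the following.

1. The spectrum of $\nabla T^*$ has dimension-free Gaussian tails at the scale set by the Poincaré constant (§3.1). Neither the scale nor the tail can be improved (§4.1).
2. On a set of probability $1-\delta$, the map $T^*$ is Lipschitz with a constant logarithmic in $D/\delta$ (§3.1).
3. A Hessian bound $L$ in OFM causes an error exponentially small in $L$, with no further dependence on $D$. Likewise, every plan of nearly optimal cost is close to $T^*$ (§3.2).

The main idea is to treat the direction of largest stretching as a matrix-valued density and let it diffuse in the metric $\nabla T^*$. This density carries at most $\log D$ units of entropy. Until it has mixed, the *second* time derivative of its entropy is at least of order $1/C_P$. So it mixes by time $\sqrt{C_P\log D}$, while the stretching decreases at most at unit speed.

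## 2 Background and Related Works

We recall quadratic OT (§2.1), the OFM loss (§2.2) and the Poincaré constant (§2.3).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ for the operator norm and $\preceq$ for the order on symmetric matrices. The convex conjugate of $\Psi$ is $\overline\Psi$. The trace of the covariance of $p$ is $\mathrm{Var}(p)$. The symbol $\mathbb E$ without a subscript means integration against the source $p_0$. The letters $c,C,C_0,C_1$ denote absolute positive constants.

### 2.1 Static Optimal Transport

Let $p_0,p_1$ be densities on $\mathbb R^D$ with finite second moments, and let $\Pi(p_0,p_1)$ be the set of plans between them. The cost $\mathbb E_\pi\|x_1-x_0\|^2/2$ has a unique minimizer, given by a map $T^*=\nabla\Psi^*$ [10]. The convex *Brenier potential* $\Psi^*$ minimizes
$$\mathcal L_{OT}(\Psi)=\int\Psi\,dp_0+\int\overline\Psi\,dp_1.$$
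Let $\Omega$ be the set where $\Psi^*$ is differentiable; it has full $p_0$-measure. Put
$$\mathcal G(x_0,x_1):=\Psi^*(x_0)+\overline{\Psi^*}(x_1)-\langle x_0,x_1\rangle\ge0 .$$
The cost of a plan $\pi$ exceeds the optimal cost by $\Delta(\pi):=\mathbb E_\pi\mathcal G$.

### 2.2 Optimal Flow Matching

A convex $\Psi:\mathbb R^D\to\mathbb R$ defines a vector field with straight trajectories:
$$u^\Psi_t(x)=\frac{x-z}{t},\qquad z=\arg\min_{z'}\Big[\tfrac{1-t}{2}\|z'\|^2+t\Psi(z')-\langle x,z'\rangle\Big].$$
With $x_t=(1-t)x_0+tx_1$, Lemma 2 of [4] states that
$$\int_0^1\|u_t^\Psi(x_t)-(x_1-x_0)\|^2dt=2\big[\Psi(x_0)+\overline\Psi(x_1)-\langle x_0,x_1\rangle\big].\tag{1}$$
The loss $\mathcal L^\pi_{OFM}(\Psi)$ is the $\pi$-average of the left side. Hence, for every plan $\pi$,
$$\mathcal L^\pi_{OFM}(\Psi)-\mathcal L^\pi_{OFM}(\Psi^*)=2\big[\mathcal L_{OT}(\Psi)-\mathcal L_{OT}(\Psi^*)\big].\tag{2}$$
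By (1), $2\mathcal G(x_0,x_1)$ is the FM loss of the true OT field on one training pair. We call $\mathcal G$ the *pair loss*.

### 2.3 Log-Concave Targets

A density $p_1=e^{-W}$ is log-concave if $W:\mathbb R^D\to(-\infty,+\infty]$ is convex. Its Poincaré constant $C_P$ is the least number such that $\mathrm{Var}_{p_1}(f)\le C_P\int\|\nabla f\|^2dp_1$ for all smooth $f$. One has
$$\|\mathrm{Cov}(p_1)\|_{op}\le C_P\le C\log(2D)\,\|\mathrm{Cov}(p_1)\|_{op},\tag{3}$$
where the upper bound is due to Klartag [11]. The KLS problem concerns the removal of this logarithm. We state our results in terms of $C_P$, so any sharper estimate can be substituted for (3).

## 3 Regularity of Optimal Straight Flows

We first bound the stretching of the OT map (§3.1). We then derive guarantees for OFM (§3.2) and compare with earlier results (§3.3). The proofs are in Appendix A.

**Setting.** The source is $p_0=e^{-V}$, where $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$. The target $p_1$ is **any** log-concave density. All bounds depend on the single scale
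$$\ell:=C_0\,\beta\sqrt{C_P/\alpha}.$$
For the standard Gaussian source, $\ell=C_0\sqrt{C_P}$. If $W$ is smooth and its Hessian lies between two positive multiples of $I$, however far apart, one can take $C_0=\sqrt2$.

### 3.1 Theory: Bounding the Stretching

**Theorem 1 (Sub-Gaussian Spectrum).** *The distributional Hessian $H=\nabla^2\Psi^*$ is a function in $L^2(p_0)$. Its eigenvalues $\lambda_1(x),\dots,\lambda_D(x)$ satisfy*
$$\frac1D\,\mathbb E\,\#\{i:\lambda_i>(3+r)\ell\}\le 11\,e^{-r^2/4}\qquad\text{for all }r\ge0.\tag{4}$$
*Moreover,*
$$\mathbb E\|H\|_{op}\le\ell\big(3+2\sqrt{\log 11D}\big).\tag{5}$$

For the standard Gaussian source, (5) and the known lower bound (§4.1) give
$$c\sqrt{C_P}\le\mathbb E\|\nabla T^*\|_{op}\le C\sqrt{C_P\log 2D}.\tag{6}$$
If the target has identity covariance, then $\mathbb E\|\nabla T^*\|_{op}\le C\log 2D$ by (3).

The theorem also controls the whole straight flow. Along the trajectory starting at $x$, the Jacobian of the OT field has eigenvalues $(\lambda_i-1)/(1-t+t\lambda_i)\le\lambda_i$. Thus (4) bounds the expansion rates of the flow at all times $t\in[0,1)$.

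A Jacobian bound at typical points does not compare two distant points, because the segment between them may leave the typical set. The next result makes this comparison.

**Theorem 2 (Lipschitz Bound on Almost All of the Mass).** *For every $\delta\in(0,1)$ there is a set $A\subset\Omega$ with $p_0(A)\ge1-\delta$ such that, for all $x,x'\in A$,*
$$\|T^*(x)-T^*(x')\|^2\le L_\delta\,\langle T^*(x)-T^*(x'),x-x'\rangle,\qquad L_\delta=\ell\Big(6+\log\frac D\delta\Big).$$
*In particular, $T^*$ is $L_\delta$-Lipschitz on $A$.*

By Kirszbraun's extension theorem, every log-concave distribution is therefore within total variation $\delta$ of an $L_\delta$-Lipschitz image of $p_0$.

### 3.2 Theory: Guarantees for OFM

The link with OFM is that the pair loss controls all of $T^*$ except an exponentially small part.

**Proposition 1 (Decomposition of the OT Map).** *For every $L>0$ there is a continuous map $U:\mathbb R^D\to\mathbb R^D$ such that*
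$$\mathbb E\|T^*-U\|^2\le e^{-L/\ell}\,\mathrm{Var}(p_1),\qquad\|U(x)-U(x')\|^2\le L\,\mathcal G(x',T^*(x))\quad\text{for }x,x'\in\Omega.$$

Let $\mathcal C_L$ be the class of convex functions with $L$-Lipschitz gradient.

**Theorem 3 (One-Step Generation).** *Fix $L>0$ and **any** plan $\pi\in\Pi(p_0,p_1)$. Then*
$$\inf_{\mathcal C_L}\mathcal L^\pi_{OFM}-\mathcal L^\pi_{OFM}(\Psi^*)\le\frac8L\,e^{-L/\ell}\,\mathrm{Var}(p_1).\tag{7}$$
*If $\Psi\in\mathcal C_L$ minimizes $\mathcal L^\pi_{OFM}$ over $\mathcal C_L$ up to an additive error $\eta$, then*
$$\frac{\mathbb E\|\nabla\Psi-T^*\|^2}{\mathrm{Var}(p_1)}\le 8e^{-L/\ell}+\frac{L\eta}{\mathrm{Var}(p_1)}.\tag{8}$$

The left side of (8), expressed in percent, is the $\mathcal L^2$-UVP metric reported in [4]. The choice $L=\ell\log(8/\varepsilon)$ makes the bias at most $\varepsilon$, even when $T^*$ is not Lipschitz.

The same decomposition applies to methods that improve a plan rather than a potential, such as minibatch OT and Rectified Flow.

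**Proposition 2 (Nearly Optimal Plans).** *Every plan $\pi\in\Pi(p_0,p_1)$ with excess cost $\Delta=\Delta(\pi)>0$ satisfies*
$$\mathbb E_\pi\|x_1-T^*(x_0)\|^2\le10\,\ell\Delta\,\log\Big(e+\frac{\mathrm{Var}(p_1)}{\ell\Delta}\Big).$$

### 3.3 Relation to Prior Works

**Contraction theorems.** Caffarelli's theorem [5] and its recent extensions [12–14] need quantitative convexity of the target, or of a reference measure that the target perturbs. Colombo and Fathi [8] allow this convexity to degenerate at infinity, with bounds polynomial in $D$. Gwóźdź [15] bounds the Lipschitz constant by a multiple of the diameter of the target. For identity covariance, that diameter is at least $\sqrt{2D}$. Theorems 1 and 2 give polylogarithmic bounds by allowing a small exceptional set, which cannot be avoided (§4.1).

**The transport metric.** Kolesnikov [16] computed the curvature of the metric $\nabla^2\Psi^*$. Klartag and Kolesnikov [17] used it to prove $\mathrm{Var}(\log\lambda_i)\le4$, which controls the fluctuations of each eigenvalue but not its size. Kolesnikov and E. Milman [18] derive Euclidean Poincaré inequalities from such metrics. We argue in the opposite direction: a Euclidean Poincaré inequality forces fast mixing in the transport metric.

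**Matrix entropy.** Combining Lieb's convexity theorem [19] with the Bochner formula follows the matrix Bakry–Émery theory of Li, Junge and LaRacuente [20]. That theory uses a uniform positive lower bound on the curvature, which we do not have. Our Lemma 2 replaces it.

**Estimation and stability.** Statistical guarantees for OT maps commonly assume a Lipschitz $T^*$ [21, 22]. Under that assumption, Proposition 2 is known without the logarithm and with the Lipschitz constant in place of $\ell$ [23]. Hessian constraints were proposed as a regularizer in [24]. The step from (7) to (8) is the standard stability argument for the dual loss; the new part is the exponential bound (7).

## 4 Illustrations

Three examples show that Theorem 1 is sharp (§4.1), that log-concavity is needed (§4.2), and that OFM needs a restriction such as $\Psi\in\mathcal C_L$ (§4.3). The source is the standard Gaussian, with one-dimensional distribution function $\Phi$.

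### 4.1 Sharpness

The lower bound in (6) is the known link between transport and the KLS problem [6]. For smooth 1-Lipschitz $f$, the Gaussian $L^1$ Poincaré inequality gives
$$\mathbb E|f(T^*)-\mathbb Ef(T^*)|\le C\,\mathbb E\|H\|_{op}.$$
By E. Milman's theorem [25], the supremum of the left side over such $f$ is at least $c\sqrt{C_P}$. So the scale $\sqrt{C_P}$ is necessary for every log-concave target. The lower order is attained by $p_1=p_0$.

Now let $p_1$ be a product of $D$ standard exponential distributions. It has identity covariance and $C_P=4$. The OT map is $T_i^*(x)=-\log(1-\Phi(x_i))$, so
$$\lambda_i(x)=\frac{\Phi'(x_i)}{1-\Phi(x_i)}\ge x_i .$$
The expected fraction of eigenvalues above $r$ is at least $1-\Phi(r)$, and $\mathbb E\|H\|_{op}\ge c\sqrt{\log D}$. Thus (4) and (5) are optimal up to constants, and $T^*$ is not globally Lipschitz.

### 4.2 A Target That Is Not Log-Concave

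Let $D=1$ and $p_1(y)\propto|y|^{1/2}$ on $[-1,1]$. Then $C_P<\infty$, because $1/p_1$ is integrable on the support. The map $T^*(x)=\mathrm{sign}(x)|2\Phi(x)-1|^{2/3}$ has derivative of order $|x|^{-1/3}$ near zero. This derivative exceeds a large $r$ with probability of order $r^{-3}$, so a Poincaré inequality alone does not imply (4).

### 4.3 Collapse without a Hessian Bound

Let $p_1=p_0$, so that $\Psi^*(x)=\|x\|^2/2$. Take $\Psi(x)=\max(\|x\|^2,R^2)/2$ with $R^2=D+\sqrt{8D}$. Since $\overline\Psi\le\overline{\Psi^*}$, identity (2) bounds the excess OFM loss by
$$\mathbb E(R^2-\|x\|^2)_+\le5\sqrt D .$$
This is a vanishing fraction of $\mathrm{Var}(p_1)=D$. Yet, by Chebyshev's inequality, $\nabla\Psi$ maps at least $3/4$ of the mass to the origin.

## 5 Discussion

**Potential impact.** For log-concave data, the Lipschitz assumption of the neural OT literature holds on almost all of the mass, with a nearly dimension-free constant. Any map that pushes the standard Gaussian to $p_1$ has Lipschitz constant at least $\sqrt{C_P}$. So, on that set, insisting on straight and optimal trajectories costs at most a logarithmic factor in stretching. Theorem 3 also indicates how to choose the Hessian bound in OFM.

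**Limitations** are listed in Appendix B.

## A Proofs and auxiliary statements

We write $T=T^*$. Lemmas 1–4 treat regular targets, and Lemma 5 reduces the general case to them.

We use (1) for all finite convex $\Psi$, with the value $+\infty$ allowed. To see that no smoothness is needed, put
$$m(t)=\min_z\Big[\Psi(z)-\langle x_1,z\rangle+\frac{1-t}{2t}\|z-x_0\|^2\Big].$$
The minimizer is the point $z$ that defines $u_t^\Psi(x_t)$. Hence $-2m'(t)=\|z-x_0\|^2/t^2$ is the integrand of (1). Also $m(0+)=\Psi(x_0)-\langle x_0,x_1\rangle$ and $m(1-)=-\overline\Psi(x_1)$, which gives (1).

### A.1 The transport diffusion

Call $p_1=e^{-W}$ *regular* if $W$ is smooth and $aI\preceq\nabla^2W\preceq bI$ for some $0<a\le b<\infty$. For a regular target, put
$$\tau=\sqrt{2C_P/\alpha},\qquad\ell_0=\beta\tau .$$
No final estimate depends on $a$ or $b$. We use four known facts.

**(F1)** [5, 26] The potential $\Psi^*$ is smooth and $\sqrt{\alpha/b}\,I\preceq H\preceq\sqrt{\beta/a}\,I$. The map $T$ is a diffeomorphism of $\mathbb R^D$, and
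$$\log\det H=W(T)-V.\tag{9}$$

**(F2)** [16, 7] Equip $\mathbb R^D$ with the Riemannian metric $H$ and the measure $p_0$. The weighted Laplacian is
$$\mathsf Af=\mathrm{Tr}(H^{-1}\nabla^2f)-\langle\nabla W(T),\nabla f\rangle .$$
The Bakry–Émery Ricci tensor is
$$\mathrm{Ric}(v,v)=\tfrac14\mathrm{Tr}\big[(H^{-1}\partial_vH)^2\big]+\tfrac12\langle\nabla^2V\,v,v\rangle+\tfrac12\langle\nabla^2W(T)Hv,Hv\rangle\ \ge\ \tfrac\alpha2\|v\|^2 .$$
The Riemannian gradient of $f$ is $H^{-1}\nabla f$. This is also the Euclidean gradient $\nabla_yf$ of $f$ in the target coordinates $y=T(x)$. Therefore
$$\mathrm{Ric}(H^{-1}\nabla f,H^{-1}\nabla f)\ge\tfrac\alpha2\|\nabla_yf\|^2.\tag{10}$$

**(F3)** [27, 28] The metric is complete by (F1), and $\mathrm{Ric}\ge0$. So $P_s=e^{s\mathsf A}$ is a Markov semigroup, symmetric in $L^2(p_0)$. For $f\in\mathbb R+C_c^\infty$, the function $P_sf(x)$ is smooth on $[0,\infty)\times\mathbb R^D$, and its Riemannian gradient is uniformly bounded. For bounded measurable $f\ge0$, Wang's Harnack inequality holds:
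$$(P_sf(x'))^2\le P_s(f^2)(x)\,e^{\mathsf d(x,x')^2/(2s)},\tag{11}$$
where $\mathsf d$ is the Riemannian distance.

**(F4)** [19] Let $\mathrm{tr}=\frac1k\mathrm{Tr}$ be the normalized trace on $k\times k$ matrices. For $M\succ0$ and symmetric $B$, the second derivative of $\mathrm{tr}(M\log M)$ in the direction $B$ is
$$\mathcal Q(M,B)=\int_0^\infty\mathrm{tr}\big[B(M+rI)^{-1}B(M+rI)^{-1}\big]dr .$$
The function $\mathcal Q$ is jointly convex in $(M,B)$. We write $\langle\cdot,\cdot\rangle_M$ for the inner product with $\langle B,B\rangle_M=\mathcal Q(M,B)$.

The semigroup $P_s$ belongs to the diffusion
$$dX_s=-\nabla W(T(X_s))\,ds+\sqrt2\,H(X_s)^{-1/2}dB_s .\tag{12}$$
Its drift is Lipschitz, and its diffusion matrix is smooth and bounded. So it has a unique global strong solution. We write $\mathbf E$ for expectation over the Brownian motion.

Suppose that $h_s(x)$ is smooth and bounded, and that $q_s=(\mathsf A-\partial_s)h_s$ is bounded below. Then
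$$P_{S-s}h_s=h_S+\int_s^SP_{S-r}q_r\,dr\qquad(0\le s\le S).\tag{13}$$
Indeed, apply Itô's formula to $h_{S-u}(X_u)$, stopped on leaving a ball. Then enlarge the ball, using bounded convergence for $h$ and monotone convergence for $q$ plus a constant.

**Lemma 1 (Drift of the Map and Its Jacobian).** *For a regular target,*
$$\mathsf AT=-\nabla V,\qquad H\preceq P_sH+\beta sI,\qquad\|\mathbb EH\|_{op}\le\ell_0/\sqrt2 .$$

*Proof.* Fix a unit vector $v$, and put $T_v=\langle T,v\rangle$ and $H_{vv}=\langle Hv,v\rangle$. Differentiating (9) along $v$ gives $\mathsf AT_v=-\partial_vV$. A second differentiation, as in [5], gives
$$\mathsf AH_{vv}=\mathrm{Tr}\big[(H^{-1}\partial_vH)^2\big]+\langle\nabla^2W(T)Hv,Hv\rangle-\partial_v^2V\ge-\beta .$$
The second claim follows from (13) with $h=H_{vv}$.

Integration by parts gives $\mathbb E(\partial_vV)^2=\mathbb E\,\partial_v^2V\le\beta$ and
$$\mathbb EH_{vv}=\mathbb E[(T_v-\mathbb ET_v)\,\partial_vV]\le\sqrt{C_P\beta}\le\ell_0/\sqrt2 .\qquad\blacksquare$$

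A *test field* is a symmetric $k\times k$ matrix field $F$ that has entries in $\mathbb R+C_c^\infty$ and is uniformly positive definite. Define
$$\mathrm{Ent}(F)=\mathbb E\,\mathrm{tr}(F\log F)-\mathrm{tr}(\mathbb EF\log\mathbb EF),\qquad\mathcal V(F)=\mathbb E\,\mathrm{tr}\big[(\sqrt F-\mathbb E\sqrt F)^2\big].$$
By Jensen's inequality, $\mathrm{Ent}(F)\ge0$.

**Lemma 2 (Main Entropy Lemma).** *For a regular target and a test field $F$ of any size $k$,*
$$\int_0^\infty s\,\mathcal V(P_sF)\,ds\le\frac{\tau^2}{8}\,\mathrm{Ent}(F).$$

*Proof.* Put $F_s=P_sF$ and
$$i_s=\sum_{\mu=1}^D\mathcal Q(F_s,e_\mu F_s),$$
where $(e_\mu)$ is a local orthonormal frame for the metric $H$. The sum does not depend on the frame. The fields $F_s$ keep the spectral bounds of $F$. By (F3), both $i_s$ and $\mathrm{tr}(F_s\log F_s)$ are smooth and bounded.

*Step 1: first derivative.* The chain rule gives $(\mathsf A-\partial_s)\,\mathrm{tr}(F_s\log F_s)=i_s\ge0$. Integrate (13) against $p_0$ and use $\mathbb EF_s=\mathbb EF$. This yields
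$$\int_0^S\mathbb E\,i_s\,ds=\mathrm{Ent}(F)-\mathrm{Ent}(F_S)\le\mathrm{Ent}(F).\tag{14}$$

*Step 2: second derivative.* Fix a point, and build the frame by parallel transport along the geodesics leaving it. At that point, the covariant derivative and the connection Laplacian of each $e_\mu$ vanish. Put $B_\mu=e_\mu F_s$. The Weitzenböck formula, applied to each entry of $F_s$, gives at that point
$$(\mathsf A-\partial_s)B_\mu=\sum_\nu\mathrm{Ric}(e_\mu,e_\nu)B_\nu .$$
Apply the chain rule to $\mathcal Q(F_s,B_\mu)$. The terms with second derivatives of $\mathcal Q$ are nonnegative by (F4), and $(\mathsf A-\partial_s)F_s=0$. Hence
$$(\mathsf A-\partial_s)\,i_s\ge2\sum_{\mu,\nu}\mathrm{Ric}(e_\mu,e_\nu)\langle B_\mu,B_\nu\rangle_{F_s}\ge\alpha\sum_{j=1}^D\mathcal Q(F_s,\partial_{y_j}F_s).\tag{15}$$
For the last inequality, choose a basis of symmetric matrices that is orthonormal for $\langle\cdot,\cdot\rangle_{F_s}$ at the fixed point. Then apply (10) to each coordinate of $F_s$ in this constant basis.

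*Step 3: the Poincaré inequality.* For $m,m'>0$, the logarithmic mean of $\sqrt m$ and $\sqrt{m'}$ is at most their arithmetic mean. Equivalently,
$$\frac{\log m-\log m'}{m-m'}\ge\frac4{(\sqrt m+\sqrt{m'})^2},$$
where the left side is read as $1/m$ when $m=m'$. Work in an eigenbasis of $F_s$, and consider the entry of $\partial F_s$ indexed by eigenvalues $m,m'$. In $k\,\mathcal Q(F_s,\partial F_s)$, the square of this entry is weighted by the left side above. The corresponding entry of $\partial\sqrt{F_s}$ is obtained by dividing by $\sqrt m+\sqrt{m'}$. Thus
$$\mathcal Q(F_s,\partial F_s)\ge4\,\mathrm{tr}\big[(\partial\sqrt{F_s})^2\big].$$
Apply the Poincaré inequality of $p_1$ to each entry of $\sqrt{F_s}\circ T^{-1}$. It shows that the $p_0$-mean of the right side of (15) is at least
$$\frac{4\alpha}{C_P}\mathcal V(F_s)=\frac8{\tau^2}\mathcal V(F_s).$$

*Step 4: integration.* By (13) with $h=i$, and since $i_S\ge0$,
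$$\mathbb E\,i_s\ge\frac8{\tau^2}\int_s^S\mathcal V(F_r)\,dr .$$
Insert this in (14), exchange the integrals and let $S\to\infty$. $\blacksquare$

**Lemma 3 (Spectral Gap).** *For a regular target and $f\in L^2(p_0)$, we have $\mathrm{Var}_{p_0}(P_sf)\le e^{-2s/\tau}\,\mathrm{Var}_{p_0}(f)$.*

*Proof.* Apply Lemma 2 with $k=1$ and $F=1+\varepsilon f$, where $f\in C_c^\infty$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. Fatou's lemma gives
$$\int_0^\infty s\,\mathrm{Var}_{p_0}(P_sf)\,ds\le\frac{\tau^2}4\mathrm{Var}_{p_0}(f).$$
By density and Fatou's lemma, this holds for all $f\in L^2(p_0)$. Suppose a nonzero mean-zero $f$ has its spectral measure for $-\mathsf A$ supported in $[0,\lambda]$. Then the left side is at least $\mathrm{Var}_{p_0}(f)/(4\lambda^2)$, so $\lambda\ge1/\tau$. Hence the spectrum of $-\mathsf A$ on mean-zero functions lies in $[1/\tau,\infty)$. $\blacksquare$

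**Lemma 4 (Dissipation of the Pair Loss).** *For a regular target, put $U_s=T-P_sT+\mathbb ET$. Then, for all $x,x'$,*
$$\|U_s(x)-U_s(x')\|^2\le2\beta s\,\mathcal G(x',T(x)).$$

*Proof.* Let $X,X'$ solve (12) from $x,x'$ with the same Brownian motion. Put $Y=T(X)$ and $Y'=T(X')$. By Lemma 1,
$$dY=-\nabla V(X)\,ds+\sqrt2\,H(X)^{1/2}dB.\tag{16}$$
Recall that $\nabla\overline{\Psi^*}(Y)=X$ and $\nabla^2\overline{\Psi^*}(Y)=H(X)^{-1}$. By Itô's formula, the drift of $\mathcal G(X',Y)$ equals
$$2(D-\mathrm{Tr}M)+\langle\nabla W(Y'),Y-Y'\rangle+\langle\nabla V(X),X'-X\rangle,\qquad M=H(X')^{-1/2}H(X)^{1/2}.$$
The matrix $M$ is a product of two positive definite matrices, so its eigenvalues are positive. Together with (9), this gives
$$2(D-\mathrm{Tr}M)\le-2\log\det M=W(Y')-W(Y)+V(X)-V(X').$$
Therefore the drift is at most
$$-\big[W(Y)-W(Y')-\langle\nabla W(Y'),Y-Y'\rangle\big]-\big[V(X')-V(X)-\langle\nabla V(X),X'-X\rangle\big].$$
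The first bracket is nonnegative by convexity. The second is at least $\|\nabla V(X)-\nabla V(X')\|^2/(2\beta)$, since $V$ is convex and $\beta$-smooth. As $\mathcal G\ge0$, stopping and monotone convergence give
$$\mathbf E\int_0^s\|\nabla V(X_r)-\nabla V(X_r')\|^2dr\le2\beta\,\mathcal G(x',T(x)).$$
By (16), $T(x)-P_sT(x)=\mathbf E\int_0^s\nabla V(X_r)\,dr$, and likewise for $x'$. Subtract the two identities and apply the Cauchy–Schwarz inequality. $\blacksquare$

**Lemma 5 (Approximation).** *The absolute constant $C_0\ge\sqrt2$ can be chosen so that every log-concave density $p_1$ admits regular targets $p^{(n)}$, with Brenier maps $T_n=\nabla\Psi_n$, such that:*

1. *the scale $\ell_0$ of each $p^{(n)}$ is at most $\ell$, and $\mathrm{Var}(p^{(n)})\to\mathrm{Var}(p_1)$;*
2. *$T_n\to T$ in $L^2(p_0)$ and $\Psi_n\to\Psi^*$ locally uniformly;*
3. *the maps $T_n$ are locally uniformly bounded, and $T_n(x_n)\to T(x)$ whenever $x_n\to x\in\Omega$.*

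*Proof.* Take $p^{(n)}\propto e^{-\|y\|^2/n}\,\big(p_1*\mathcal N(0,I/n)\big)$. Its potential is smooth, with Hessian between $\frac2nI$ and $(n+\frac2n)I$. These densities converge to $p_1$ in total variation, and their second moments converge.

By [25, Theorems 1.5 and 5.5], two log-concave distributions at total variation distance at most $1/2$ have Poincaré constants within an absolute factor $C_1\ge1$ of each other. Discarding finitely many $n$ gives (i) with $C_0=\sqrt{2C_1}$.

Stability of optimal maps [10, Corollary 5.23] gives $T_n\to T$ in probability. The $L^2(p_0)$ norms converge too, so the convergence holds in $L^2(p_0)$. After normalizing $\Psi_n(0)=\Psi^*(0)$, the remaining claims are standard properties of convergent sequences of finite convex functions. $\blacksquare$

### A.2 Proofs of the main results

**Proof of Theorem 1** (Sub-Gaussian Spectrum)

For $N\ge e$, let $\mathcal A_N$ be the set of measurable $D\times D$ fields with $0\preceq F\preceq NI$ and $\mathbb E\,\mathrm{tr}F\le1$. We claim that
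$$\Lambda(N):=\sup_{F\in\mathcal A_N}\mathbb E\,\mathrm{tr}(FH)\le\ell\big(3+2\sqrt{\log4N}\big).\tag{17}$$

*Regular targets.* Test fields are dense in $\mathcal A_N$ for the $L^1(p_0)$ norm: cut off, mollify, and replace the result $F'$ by $(1-2\varepsilon)F'+\varepsilon I$. Since $H$ is bounded, it suffices to consider a test field $F\in\mathcal A_N$. With $m=\mathbb E\,\mathrm{tr}F\le1$,
$$\mathrm{Ent}(F)\le m\log N-m\log m\le\log N.$$
By Lemma 2, there is a time $s\le\tau\sqrt{\log N}$ with $\mathcal V(P_sF)\le1/4$.

Write $\sqrt{P_sF}=Z+R$, where $Z=\mathbb E\sqrt{P_sF}$ is constant. Then
$$P_sF\preceq2Z^2+2R^2,\qquad\mathrm{tr}(Z^2)\le1,\qquad\mathbb E\,\mathrm{tr}(R^2)\le\tfrac14 .$$
The matrix $R$ is a difference of two matrices lying between $0$ and $\sqrt N I$. So $R^2\preceq NI$, and $4R^2\in\mathcal A_{4N}$. By Lemma 1 and the symmetry of $P_s$,
$$\mathbb E\,\mathrm{tr}(FH)\le\beta s+\mathbb E\,\mathrm{tr}\big((P_sF)H\big)\le\ell_0\sqrt{\log N}+2\|\mathbb EH\|_{op}+\tfrac12\Lambda(4N).$$
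Thus
$$\Lambda(N)\le\ell_0\big(\sqrt2+\sqrt{\log N}\big)+\tfrac12\Lambda(4N).$$
The function $\Lambda$ is bounded by (F1), so we may iterate:
$$\Lambda(N)\le\ell_0\sum_{j\ge0}2^{-j}\Big(\sqrt2+\sqrt{\log(4^jN)}\Big)\le2\ell_0\big(\sqrt2+\sqrt{\log4N}\big).$$
The last step is Jensen's inequality for the weights $2^{-j-1}$, under which $j$ has mean one. This proves (17) with $\ell_0$ in place of $\ell$.

*From (17) to (4) and (5).* Let $J(x)$ be the projector onto the eigenspaces of $H(x)$ with eigenvalues above $(3+r)\ell$. Put $m=\mathbb E\,\mathrm{tr}J$, the left side of (4). If $m>0$, then $J/m\in\mathcal A_{e/m}$, and (17) gives $r\le2\sqrt{\log(4e/m)}$. Since $4e<11$, this is (4).

For (5), let $v(x)$ be a measurable top unit eigenvector of $H(x)$. Apply (17) to $F=D\,vv^\top\in\mathcal A_{eD}$.

*General targets.* Take the sequence from Lemma 5. By (4), the Hessians $\nabla^2\Psi_n$ are bounded in $L^2(p_0)$. A subsequence converges weakly, and its limit is the distributional Hessian $H$ of $\Psi^*$. Every $F\in\mathcal A_N$ is bounded, so (17) passes to the limit. The preceding step then gives (4) and (5). $\blacksquare$

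**Proof of Theorem 2** (Lipschitz Bound on Almost All of the Mass)

First let the target be regular. Put $s=\tau\big(1+\frac12\log\frac D\delta\big)$ and
$$R_0=P_{s-\tau}T-\mathbb ET,\qquad R=P_\tau R_0=T-U_s .$$
Since $\mathrm{Var}(p_1)\le DC_P$, Lemma 3 gives $\mathbb E\|R_0\|^2\le\delta C_P$. By Markov's inequality, the set
$$A=\{x:P_\tau(\|R_0\|^2)(x)\le C_P\}$$
has probability at least $1-\delta$. Note that $C_P\le\ell_0\tau/2$.

Fix $x,x'\in A$ and put $\rho^2=\langle T(x)-T(x'),x-x'\rangle$. The Riemannian energy of the segment from $x$ to $x'$ equals $\rho^2$, so $\mathsf d(x,x')\le\rho$. Also
$$\mathcal G(x',T(x))+\mathcal G(x,T(x'))=\rho^2 .$$
Applying Lemma 4 in both orders gives $\|U_s(x)-U_s(x')\|^2\le\beta s\rho^2$. We bound the increment of $R$ in two cases.

If $\rho^2\ge\tau$, then Jensen's inequality gives $\|R(x)-R(x')\|^2\le4C_P\le2\ell_0\rho^2$.

If $\rho^2<\tau$, we use (11). It implies that the transition law $P_\tau(x',\cdot)$ has a density with respect to $P_\tau(x,\cdot)$ whose second moment is at most $e^{\rho^2/(2\tau)}$. By the Cauchy–Schwarz inequality,
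$$\|R(x)-R(x')\|^2\le\big(e^{\rho^2/(2\tau)}-1\big)P_\tau(\|R_0\|^2)(x)\le\frac{\rho^2}\tau\,C_P\le\frac{\ell_0\rho^2}2 .$$

In both cases,
$$\|T(x)-T(x')\|^2\le(2\beta s+4\ell_0)\rho^2=\ell_0\Big(6+\log\frac D\delta\Big)\rho^2 .$$

For a general target, let $A_n$ be the sets obtained for the sequence in Lemma 5. Along a subsequence, their indicators converge weakly in $L^2(p_0)$ to a function $w$ with $0\le w\le1$ and $\mathbb Ew\ge1-\delta$. Let $A$ be the intersection of $\Omega$ with the support of the measure $w\,p_0$. Then $p_0(A)\ge1-\delta$.

Every neighborhood of a point $x\in A$ meets $A_n$ for all large $n$. So there are $x_n\in A_n$ with $x_n\to x$, and likewise for $x'\in A$. The inequality passes to the limit by Lemma 5(iii). $\blacksquare$

**Proof of Proposition 1** (Decomposition of the OT Map)

For a regular target, take $U=U_s$ with $s=L/(2\beta)$. The two claims are Lemmas 3 and 4.

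In general, let $U^{(n)}$ be these maps for the sequence in Lemma 5. They are bounded in $L^2(p_0)$ and satisfy
$$\|U^{(n)}(x)-U^{(n)}(x')\|^2\le L\big[\Psi_n(x')-\Psi_n(x)-\langle T_n(x),x'-x\rangle\big].$$
By Lemma 5(iii), they are uniformly $\frac12$-Hölder on each ball. The Arzelà–Ascoli theorem gives a subsequence that converges locally uniformly to some $U$. For $x\in\Omega$, the bracket converges to $\mathcal G(x',T(x))$. The $L^2$ bound passes to the limit by Fatou's lemma. $\blacksquare$

**Proof of Theorem 3** (One-Step Generation)

Take $U$ from Proposition 1 and put $\xi=\frac2L\|T-U\|^2$. Then $\mathbb E\xi\le\frac2Le^{-L/\ell}\mathrm{Var}(p_1)$. The triangle inequality gives, for $x,x'\in\Omega$,
$$\frac{\|T(x)-T(x')\|^2}{2L}\le\mathcal G(x',T(x))+\xi(x)+\xi(x').\tag{18}$$
We adapt the construction used in smooth convex interpolation [29] to allow for the errors $\xi$. Define
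$$\varphi(y)=\sup_{x'\in\Omega}\Big[\langle x',y\rangle-\Psi^*(x')+\frac{\|y-T(x')\|^2}{2L}-\xi(x')\Big].$$
By (18), $\varphi(T(x))\le\overline{\Psi^*}(T(x))+\xi(x)$ for $x\in\Omega$. The function $\varphi$ is therefore proper. It is also lower semicontinuous and $\frac1L$-strongly convex. Hence $\Psi_L:=\overline\varphi$ belongs to $\mathcal C_L$, and $\overline{\Psi_L}=\varphi$.

Dropping the quadratic term in the definition of $\varphi$ shows that $\Psi_L\le\Psi^*+\xi$ on $\Omega$. Consequently,
$$\mathcal L_{OT}(\Psi_L)-\mathcal L_{OT}(\Psi^*)\le2\,\mathbb E\xi ,$$
and (2) gives (7).

For $\Psi\in\mathcal C_L$, strong convexity of $\overline\Psi$ gives
$$\Psi(x)+\overline\Psi(y)-\langle x,y\rangle\ge\frac{\|y-\nabla\Psi(x)\|^2}{2L}.$$
Set $y=T(x)$, integrate against $p_0$ and use (2):
$$\mathbb E\|\nabla\Psi-T\|^2\le L\big[\mathcal L^\pi_{OFM}(\Psi)-\mathcal L^\pi_{OFM}(\Psi^*)\big].$$
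Together with (7), this proves (8). $\blacksquare$

**Proof of Proposition 2** (Nearly Optimal Plans)

Let $(x_0,x_1)\sim\pi$. By the gluing lemma, we may write $x_1=T(x)$ with $x\sim p_0$. Apply (18) with $x'=x_0$ and take expectations:
$$\mathbb E_\pi\|x_1-T(x_0)\|^2\le2L\Delta+8e^{-L/\ell}\,\mathrm{Var}(p_1).$$
Choose $L=\ell\log\big(e+\mathrm{Var}(p_1)/(\ell\Delta)\big)$. The second term is then at most $8\ell\Delta$, and the logarithm is at least one. $\blacksquare$

## B Limitations

**(a) The two-point rates.** Theorem 1 is sharp, but we do not know whether Theorems 2 and 3 are. The example in §4.1 leaves room for $\sqrt{\log(D/\delta)}$ in Theorem 2 and for $e^{-cL^2/\ell^2}$ in Theorem 3.

**(b) The Poincaré constant.** We take $C_P$ as an input and prove no new bound on it. By the lower bound in (6), any estimate of the average stretching is also an estimate of $C_P$.

**(c) Training.** Theorem 3 concerns the population loss over all $L$-smooth convex potentials. The errors due to a particular architecture, finite data and optimization all enter through $\eta$, and we do not bound them.
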